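# Tightness without Separation: A Short Proof of the Domain Transferability Bound from the View of Softmax Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2022) explain the effect of regularization on transfer learning through a tight upper bound on the relative domain transferability loss. The bound itself is immediate. The difficulty lies in its tightness, which they derive from a lemma on vector fields over spheres, proved by contradiction from the separating hyperplane theorem. In this paper, we give a direct proof that needs only compactness and the vanishing of a gradient at a minimum: the label probabilities of the extremal target domain are a softmax. The proof covers arbitrary training algorithms and does not use strict convexity. We also shorten the proof of the finite-sample bound, which removes one of its two complexity terms.

## 1 Introduction

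A common way to transfer a model is to learn a feature extractor on a *source* domain and fit a new final layer on a *target* domain. Xu et al. (2022) bound the resulting increase in loss by a pseudometric between the two domains that shrinks with the class of feature extractors. Their main result is that this bound is tight (their Theorems 2.5 and 2.6, with the general form in Theorem A.7).

Tightness calls for a label distribution under which predicting zero is both optimal and costly. For the squared loss, two opposite labels suffice. The theorem, however, assumes no symmetry of the loss, and not even continuity in the label. The original proof handles this by separating the origin from a convex hull of gradients, a set that need not be closed. This raises two questions: *Can the label distribution be constructed directly? Which parts of the argument does every proof need?*

For the first question, we keep finitely many labels and minimize a sum of exponentials. The first-order condition at the minimum is exactly the property required of the label probabilities. For the second, we show that the existence of such a label distribution is forced by the theorem itself.

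**Technical contributions.**

- We prove the main theorem in full with no auxiliary lemma, convex hull, separation theorem, or argument by contradiction. Convexity enters through a single tangent inequality (Section 2.2).
- We drop strict convexity. We also cover sources on which the zero predictor has infinite loss, a case that the original choice of radius tacitly excludes.
- We derive the finite-sample bound from one deviation estimate on the target sample, with better constants (Section 2.3).

**Related Work.** Bounds on transfer through class-dependent discrepancies appear in Mansour et al. (2009), Ben-David et al. (2010) and Zhang et al. (2021). The closest work, and the only earlier proof of the present theorem known to us, is Xu et al. (2022). From it we take the definitions, the one-line upper bound, and the form of the extremal target: labels on a large sphere, independent of the input, whose loss gradients at the origin average to zero. What we replace is the argument that produces those labels.

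Minimizing a sum of exponentials to obtain mean-zero weights is a classical device. It appears in the proof of Gordan's theorem in Borwein and Lewis (2006, Section 2.2) and in the construction of martingale measures by Rogers (1994). We invoke neither result. In our setting the large loss supplies a margin, which makes the existence of a minimizer immediate. The deviation estimate in Section 2.3 is standard (Koltchinskii, 2001; Bartlett et al., 2002).

## 2 A Tight Bound for Domain Transferability

This section states the results and explains the construction. Complete proofs follow in Appendix A.

**Notations.** Feature extractors are maps $f:\mathcal X\to\mathcal Z$, fine-tuning functions $g:\mathcal Z\to\mathcal Y$ range over a class $\mathcal G$, and $\ell:\mathcal Y\times\mathcal Y\to[0,\infty)$ is the loss. For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, write

$$\ell_{\mathcal D}(g\circ f):=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(g(f(x)),y),\qquad R_{\mathcal D}(f):=\inf_{g\in\mathcal G}\ell_{\mathcal D}(g\circ f).$$

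Run on a source distribution $\mathcal D_S$, a training algorithm $A$ returns $f_A$ from a class $\mathcal F_A$, together with $g_A\in\mathcal G$. Its source loss and its optimization error are

$$s_A:=\ell_{\mathcal D_S}(g_A\circ f_A),\qquad \epsilon:=s_A-\inf_{f\in\mathcal F_A}R_{\mathcal D_S}(f).$$

We take $s_A$ to be finite, as is needed for the statements to make sense, and we assume measurability wherever an expectation is written. Norms are Euclidean.

### 2.1 A Warm-up Example: The Squared Loss

Let $\ell(z,y)=\|z-y\|^2$, and suppose $\mathcal G$ contains the zero function. Give every target input the label $v$ or $-v$ with equal probability. A prediction $z$ then has expected loss $\|z\|^2+\|v\|^2$. Hence every feature extractor has the same fine-tuned loss $\|v\|^2$, which can be made as large as we wish.

This works because the gradients of $\ell(\cdot,v)$ and $\ell(\cdot,-v)$ at the origin cancel. For a general loss they need not even be parallel. To restore the cancellation, note that for any finite family of vectors $a_y$,

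$$\nabla_\theta\sum_y e^{\langle a_y,\theta\rangle}=\sum_y e^{\langle a_y,\theta\rangle}a_y .$$

A minimizer of the sum therefore provides positive weights under which the vectors cancel.

### 2.2 The Upper Bound and Its Tightness

**Definition 2.1** (Xu et al., 2022). The *relative domain transferability loss* and the *$(\mathcal G,\mathcal F_A)$-pseudometric* are

$$\tau(A;\mathcal D_S,\mathcal D_T):=R_{\mathcal D_T}(f_A)-s_A,\qquad d_{\mathcal F_A}(\mathcal D_S,\mathcal D_T):=\sup_{f\in\mathcal F_A}\big|R_{\mathcal D_S}(f)-R_{\mathcal D_T}(f)\big|.$$

If infinite losses occur, any convention for $|\infty-\infty|$ may be used.

**Theorem 2.2** (Upper Bound). *For all $A$, $\mathcal D_S$ and $\mathcal D_T$,*

$$\tau(A;\mathcal D_S,\mathcal D_T)\le d_{\mathcal F_A}(\mathcal D_S,\mathcal D_T).$$

**Theorem 2.3** (Tightness). *Let $\mathcal Y=\mathbb R^m$ and let $\mathcal G$ contain the zero function. Suppose that*

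1. *$\ell(\cdot,y)$ is convex and differentiable for every $y$;*
2. *$\ell(y,y)=0$ for every $y$;*
3. *$\inf_{\|y\|=r}\ell(0,y)\to\infty$ as $r\to\infty$.*

*Then for every $A$, every $\mathcal D_S$ and every distribution $\mathcal D^{\mathcal X}$ on $\mathcal X$, there is a target $\mathcal D_T$ with input marginal $\mathcal D^{\mathcal X}$ such that*

$$d_{\mathcal F_A}(\mathcal D_S,\mathcal D_T)=\tau(A;\mathcal D_S,\mathcal D_T)+\epsilon .$$

*If $M:=\sup_{f\in\mathcal F_A}R_{\mathcal D_S}(f)$ is finite, the target can be chosen with finitely many labels and with both sides finite.*

**Interpretation:** For an optimal algorithm $\epsilon=0$, so the upper bound is attained. This is Theorem 2.6 of Xu et al. For an arbitrary algorithm we get $\tau\le d_{\mathcal F_A}\le\tau+\epsilon$, which is their Theorem A.7. Their proof requires the zero predictor to have finite source loss. That loss is at least $M$, so our target has finite losses whenever their construction applies.

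Differentiability serves only to supply a tangent plane at the origin. Every finite convex function on $\mathbb R^m$ has a subgradient there (Rockafellar, 1970, Theorem 23.4), so the same proof also covers nonsmooth convex losses.

### 2.3 The Upper Bound with Finite Samples

Let $\widehat{\mathcal D}^n$ be the empirical distribution of $n$ i.i.d. samples $w_i=(x_i,y_i)$ from $\mathcal D$. Let $\mathcal L$ be the class of functions $(x,y)\mapsto\ell(g(f(x)),y)$ with $g\in\mathcal G$ and $f\in\mathcal F_A$. With independent uniform signs $\xi_i$, its empirical Rademacher complexity is

$$\mathrm{Rad}_{\widehat{\mathcal D}^n}(\mathcal L):=\mathbb E_\xi\sup_{h\in\mathcal L}\frac1n\sum_{i=1}^n\xi_ih(w_i)\ \ge 0 .$$

**Theorem 2.4.** *Let $\ell$ take values in $[0,c]$ and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\tau(A;\widehat{\mathcal D}^n_S,\mathcal D_T)\le d_{\mathcal F_A}(\widehat{\mathcal D}^n_S,\widehat{\mathcal D}^n_T)+2\,\mathrm{Rad}_{\widehat{\mathcal D}^n_T}(\mathcal L)+3c\sqrt{\frac{\ln(1/\delta)}{2n}} .$$

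**Interpretation:** This implies Theorem 2.9 of Xu et al., which has an additional term $4\,\mathrm{Rad}_{\widehat{\mathcal D}^n_S}(\mathcal L)$ and the larger final term $9c\sqrt{\ln(8/\delta)/(2n)}$. Their argument passes from the source sample to the source population and back, using two lemmas, the triangle inequality and union bounds. The detour is unnecessary, since Theorem 2.2 applies directly to the two empirical distributions.

## 3 Can the Label Construction Be Avoided?

The proof of Theorem 2.3 builds a label distribution for which zero is an optimal prediction with large loss. One might hope to bypass this step by letting the labels depend on the input or on the trained model. In general this is impossible.

**Proposition 3.1.** *Let $\ell$ be any loss on $\mathbb R^m$ and let $y_0\in\mathbb R^m$. There is a transfer problem, with $0\in\mathcal G$, an optimal algorithm and a prescribed input marginal, in which every target with $\tau=d_{\mathcal F_A}$ has a label distribution $\mu$ satisfying*

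$$\inf_{z\in\mathbb R^m}\mathbb E_{y\sim\mu}\,\ell(z,y)=\mathbb E_{y\sim\mu}\,\ell(0,y)\ge\ell(0,y_0).$$

Thus every proof of tightness establishes the existence of such distributions, which is statement (2) in the appendix. Once (2) is known, the theorem follows in two lines.

## 4 Conclusions

We have proved the tight transferability bound of Xu et al. from a tangent inequality, a finite subcover and one critical point. The extremal label distribution is a softmax, and no separation theorem is needed to find it. The finite-sample version requires control of the target sample only.

## References

Bartlett, P. L., Boucheron, S., and Lugosi, G. Model selection and error estimation. *Machine Learning*, 48:85–113, 2002.

Ben-David, S., Blitzer, J., Crammer, K., Kulesza, A., Pereira, F., and Vaughan, J. W. A theory of learning from different domains. *Machine Learning*, 79:151–175, 2010.

Borwein, J. M. and Lewis, A. S. *Convex Analysis and Nonlinear Optimization: Theory and Examples*. Springer, 2nd edition, 2006.

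Koltchinskii, V. Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory*, 47(5):1902–1914, 2001.

Mansour, Y., Mohri, M., and Rostamizadeh, A. Domain adaptation: Learning bounds and algorithms. In *COLT*, 2009.

McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press, 1989.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Rogers, L. C. G. Equivalent martingale measures and no-arbitrage. *Stochastics and Stochastics Reports*, 51:41–49, 1994.

Xu, X., Zhang, J. Y., Ma, E., Son, D., Koyejo, O., and Li, B. Adversarially robust models may not transfer better: Sufficient conditions for domain transferability from the view of regularization. In *ICML*, 2022. arXiv:2202.01832.

Zhang, G., Zhao, H., Yu, Y., and Poupart, P. Quantifying and improving transferability in domain generalization. In *NeurIPS*, 2021. arXiv:2106.03632.

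# Appendix

## A Proofs

**Theorem A.1** (Theorem 2.2 Restated). *For every target, $\tau\le d_{\mathcal F_A}$.*

*Proof.* Since $s_A\ge R_{\mathcal D_S}(f_A)$, we have $\tau\le R_{\mathcal D_T}(f_A)-R_{\mathcal D_S}(f_A)\le d_{\mathcal F_A}$. ∎

**Theorem A.2** (Theorem 2.3 Restated). *Under the hypotheses of Theorem 2.3, some target with input marginal $\mathcal D^{\mathcal X}$ satisfies $d_{\mathcal F_A}=\tau+\epsilon$. If $M<\infty$, it has finitely many labels and both sides are finite.*

*Proof.* Suppose first that $M<\infty$. Choose $r>0$ such that $\ell(0,y)>M+1$ on the sphere $\Sigma=\{y:\|y\|=r\}$. For $y\in\Sigma$, let $-a_y$ be the gradient of $\ell(\cdot,y)$ at $0$. By convexity,

$$\ell(z,y)\ge\ell(0,y)-\langle a_y,z\rangle\qquad\text{for all }z\in\mathbb R^m. \tag{1}$$

Taking $z=y$ gives $\langle a_y,y\rangle>1$. So the open half-spaces $\{z:\langle a_y,z\rangle>1\}$ cover the compact set $\Sigma$, and those indexed by some finite $Y\subseteq\Sigma$ already do. For $\theta\ne0$, one of these contains $r\theta/\|\theta\|$, whence

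$$\Phi(\theta):=\sum_{y\in Y}e^{\langle a_y,\theta\rangle}\ \ge\ e^{\|\theta\|/r}.$$

The smooth function $\Phi$ therefore attains its minimum at some $\theta^*$. Define a distribution on $Y$ by

$$\mu(y):=\frac{e^{\langle a_y,\theta^*\rangle}}{\Phi(\theta^*)},\qquad\text{so that}\qquad \mathbb E_{y\sim\mu}\,a_y=\frac{\nabla\Phi(\theta^*)}{\Phi(\theta^*)}=0 .$$

Averaging (1) over $\mu$ gives

$$\mathbb E_{y\sim\mu}\,\ell(z,y)\ \ge\ \mathbb E_{y\sim\mu}\,\ell(0,y)=:C\ \ge\ M\qquad\text{for all }z\in\mathbb R^m, \tag{2}$$

where $C$ is finite because $Y$ is.

Let $\mathcal D_T:=\mathcal D^{\mathcal X}\otimes\mu$. By (2), every model has target loss at least $C$, and $g=0$ attains $C$. Hence $R_{\mathcal D_T}(f)=C\ge R_{\mathcal D_S}(f)$ for all $f\in\mathcal F_A$, and

$$d_{\mathcal F_A}=C-\inf_{f\in\mathcal F_A}R_{\mathcal D_S}(f)=(C-s_A)+\epsilon=\tau+\epsilon .$$

In the degenerate case $M=\infty$, let $\mu_j$ satisfy (2) with $2^j$ in place of $M$, and take $\mathcal D_T:=\mathcal D^{\mathcal X}\otimes\sum_{j\ge1}2^{-j}\mu_j$. Every prediction then has infinite expected loss. So $\tau=\infty$, and $d_{\mathcal F_A}=\infty$ by Theorem A.1. ∎

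The next proof uses the bounded differences inequality (McDiarmid, 1989). If $\Psi$ is a function of $n$ independent variables, and changing any one of them changes $\Psi$ by at most $b$, then $\Psi\le\mathbb E\Psi+b\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$.

**Theorem A.3** (Theorem 2.4 Restated). *If $0\le\ell\le c$, then with probability at least $1-\delta$,*

$$\tau(A;\widehat{\mathcal D}^n_S,\mathcal D_T)\le d_{\mathcal F_A}(\widehat{\mathcal D}^n_S,\widehat{\mathcal D}^n_T)+2\,\mathrm{Rad}_{\widehat{\mathcal D}^n_T}(\mathcal L)+3c\sqrt{\frac{\ln(1/\delta)}{2n}} .$$

*Proof.* Let $w_1,\dots,w_n$ be the target sample and put $U:=\sup_{h\in\mathcal L}\big(\mathbb E_{\mathcal D_T}h-\frac1n\sum_ih(w_i)\big)$. Then $R_{\mathcal D_T}(f)\le R_{\widehat{\mathcal D}^n_T}(f)+U$ for every $f\in\mathcal F_A$. By Theorem A.1,

$$\tau(A;\widehat{\mathcal D}^n_S,\mathcal D_T)\le\tau(A;\widehat{\mathcal D}^n_S,\widehat{\mathcal D}^n_T)+U\le d_{\mathcal F_A}(\widehat{\mathcal D}^n_S,\widehat{\mathcal D}^n_T)+U .$$

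It remains to bound $U$, which we do in the standard way. Let $w'_1,\dots,w'_n$ be an independent copy of the sample. Jensen's inequality and the symmetry between $w_i$ and $w_i'$ give

$$\mathbb EU\le\mathbb E\sup_{h\in\mathcal L}\frac1n\sum_i\big(h(w'_i)-h(w_i)\big)=\mathbb E\sup_{h\in\mathcal L}\frac1n\sum_i\xi_i\big(h(w'_i)-h(w_i)\big)\le2\,\mathbb E\,\mathrm{Rad}_{\widehat{\mathcal D}^n_T}(\mathcal L).$$

So $\Psi:=U-2\,\mathrm{Rad}_{\widehat{\mathcal D}^n_T}(\mathcal L)$ has $\mathbb E\Psi\le0$. Changing one $w_i$ changes each of $U$ and $\mathrm{Rad}_{\widehat{\mathcal D}^n_T}(\mathcal L)$ by at most $c/n$. The bounded differences inequality with $b=3c/n$ finishes the proof. ∎

**Proposition A.4** (Proposition 3.1 Restated). *For every $y_0$, there is a problem with $0\in\mathcal G$ and $\epsilon=0$ in which $\tau=d_{\mathcal F_A}$ forces $\inf_zL(z)=L(0)\ge\ell(0,y_0)$. Here $L(z)$ is the expected target loss of the prediction $z$.*

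*Proof.* Take $\mathcal X=\{0,1\}$, $\mathcal Z=\mathbb R$, $\mathcal F_A=\{0,\mathrm{id}\}$ and $\mathcal G=\{t\mapsto tz: z\in\mathbb R^m\}$. Let $\mathcal D_S$ be the point mass at $(0,y_0)$ and $\mathcal D^{\mathcal X}$ the point mass at $1$. Every model has source loss $s=\ell(0,y_0)$, so an algorithm returning $f_A=\mathrm{id}$ is optimal.

On the target, $R_{\mathcal D_T}(\mathrm{id})=\inf_zL(z)$ and $R_{\mathcal D_T}(0)=L(0)$. Thus $\tau=d_{\mathcal F_A}$ implies

$$\inf_zL(z)-s\ \ge\ |L(0)-s|.$$

This gives both $\inf_zL(z)\ge L(0)$ and $\inf_zL(z)\ge s$, as claimed. ∎
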